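# A Short Note on Cyclic Cross-Fitting with Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

Gaussian approximations for cross-fit estimators require a consistent or stable nuisance learner. We ask how much of this requirement can be removed by choosing which folds train which. Suppose that every fold is evaluated and every nuisance is trained on at least a fraction $\gamma$ of the sample. Apart from drift, the best achievable approximation error against arbitrary learners is $\exp(-\Theta(1/\gamma))$. It is attained by a ring, in which each of $L$ folds is trained on its predecessor. For the ring we prove a finite-sample bound and show that the exact exponential rate is $(2/\pi)^L$. A sliding window with the same training size is far worse: its error rises to $(\frac12+o(1))\sqrt{\pi\gamma/\log(1/\gamma)}$.

## 1. Introduction

Jung (2023, Theorem 2) bounds the distance between the law of a cross-fit estimator and a Gaussian by three terms: a Berry–Esseen term, a drift term, and the sum of the $L_2$ nuisance errors over the folds. A single split, standardized by its own standard deviation, does not need the third term. That term pays for the dependence between folds, and it makes the bound uninformative when the learner does not converge.

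The analyst controls this dependence through the choice of training sets. We study how accurate the Gaussian approximation can be made, for all learners at once, without leaving any observation unevaluated. Every fold then both needs training data and is evaluated, so the training relation contains a cycle and no martingale argument applies. We show that the cycle always has a cost, but that a good design makes the cost exponentially small.

### 1.1. Related Works

The guarantees for double/debiased machine learning in Chernozhukov et al. (2018, 2023) and Jung (2023) assume consistent nuisances. Other central limit theorems assume convergence to some limit (Fava, 2025), stability (Bayle et al., 2020; Austern and Zhou, 2025), or weaker stability together with locality (Fava, 2026). Without such conditions, non-Gaussian limits occur (Kim and Ramdas, 2024; He and Yan, 2026).

The closest work is sequential cross-fitting (Luedtke and van der Laan, 2016; Wager, 2024), from which we take the foldwise standardization. It yields a martingale and therefore allows arbitrary learners. To give each nuisance a fraction $\gamma$ of the sample, however, it must leave that fraction unevaluated, which multiplies the variance by $1/(1-\gamma)$.

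Training on only some of the other folds appears in Newey and Robins (2018), where it reduces bias. For the ring, general bounds under local dependence (Chen and Shao, 2004) give an error of order $L^{-1/2}$. We know of no earlier exponential bound and no earlier lower bound over designs.

Our proofs adapt several classical tools: Dobrushin's (1956) oscillation seminorm, reflection coupling (Lindvall and Rogers, 1986), coupling from the past (Propp and Wilson, 1996), a synchronizing flow on the circle (Baxendale, 1986), and the Gaussian change of variables underlying Ramer (1974).

## 2. Problem Setup

### 2.1. Notations

The sample consists of $n$ independent copies of a random vector $V\sim P_0$. It is divided into $L\ge2$ folds $\mathcal D_1,\dots,\mathcal D_L$ of size $N=n/L$, indexed modulo $L$. We write $\mathbb E_{\mathcal D_\ell}$ for the average over a fold, $G$ for a standard Gaussian variable, $\Phi$ for its distribution function, and
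$$\mathsf K(W):=\sup_x|P(W\le x)-\Phi(x)|.$$
For a bounded complex function $h$, let $\|h\|:=\sup|h|$ and $\operatorname{osc}(h):=\sup_{x,x'}|h(x)-h(x')|$. The letters $c,C$ denote positive absolute constants.

### 2.2. Setup

**Assumption 1 (Linear Score).** *The score has the form $\varphi(V;\eta)-\psi$, and the target is $\psi_0=\mathbb E_{P_0}[\varphi(V;\eta_0)]$.*

Let $b(\eta):=\mathbb E_{P_0}[\varphi(V;\eta)]-\psi_0$ be the drift, and let $\sigma^2(\eta):=\operatorname{Var}_{P_0}[\varphi(V;\eta)]$.

**Assumption 2 (Bounded Standardized Score).** *For every $\eta$ that a learner can output, $\sigma(\eta)>0$, and $\bar\varphi(V;\eta):=\{\varphi(V;\eta)-\psi_0-b(\eta)\}/\sigma(\eta)$ satisfies $|\bar\varphi|\le B$.*

**Definition 1 (Design).** *A design $\mathcal A$ gives each fold $\ell$ a nonempty set $A_\ell$ of other folds. Its training fraction is $\gamma:=\min_\ell|A_\ell|/L$. The* ring *has $A_\ell=\{\ell-1\}$. The* sliding window *of width $w$ has $A_\ell=\{\ell-w,\dots,\ell-1\}$.*

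Ordinary cross-fitting is the complete design, in which $A_\ell$ contains all other folds.

**Definition 2 (Standardized Cross-Fit Estimator and its Confidence Interval).**

1. *For each $\ell$, compute $\hat\eta_\ell$ from the folds in $A_\ell$ by an arbitrary measurable rule.*
2. *Let $\hat\psi_\ell:=\mathbb E_{\mathcal D_\ell}[\varphi(V;\hat\eta_\ell)]$ and $\hat\sigma_\ell^2:=\mathbb E_{\mathcal D_\ell}[\{\varphi(V;\hat\eta_\ell)-\hat\psi_\ell\}^2]$.*
3. *Report $\hat\psi\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt n$, where*
$$\hat\sigma:=\Big(\frac1L\sum_\ell\frac1{\hat\sigma_\ell}\Big)^{-1},\qquad \hat\psi:=\frac{\hat\sigma}{L}\sum_\ell\frac{\hat\psi_\ell}{\hat\sigma_\ell}.$$

The foldwise quantities are those of Jung (2023). When the $\hat\sigma_\ell$ converge to $\sigma_0:=\sigma(\eta_0)$, the interval has the usual full-sample width. Put $\hat W:=\sqrt n(\hat\psi-\psi_0)/\hat\sigma$. If some $\hat\sigma_\ell$ vanishes, report the whole line and set $\hat W:=0$. The coverage error is at most $2\mathsf K(\hat W)$.

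**Definition 3 (Worst-Case Error of a Design).** *Let*
$$\mathcal E(\mathcal A):=\sup_B\,\limsup_{N\to\infty}\,\sup\,\mathsf K(\hat W),$$
*where the inner supremum runs over all laws, scores and learners that satisfy Assumptions (1,2) and have zero drift.*

**Example 1. Covariate Adjustment.** Let $V=(Z,X,Y)$ come from a trial with known propensity $e(Z)=P(X=1\mid Z)$, and let $\varphi(V;\mu)=X\{Y-\mu(Z)\}/e(Z)+\mu(Z)$. For every $\mu$, the drift is zero and $\sigma(\mu)\ge\sigma_0$. Assumption 2 holds if $Y$, $\mu$ and $1/e$ are uniformly bounded and $\sigma_0>0$.

**Example 2. A Trial with Two Strata.** In Example 1, let $Z$ be uniform on $\{1,2\}$, $e=1/2$ and $Y=0$. Take $\mu(z)=\sqrt2\,\eta_z$ for a unit vector $\eta\in\mathbb R^2$. Then $\varphi=\langle\eta,\xi\rangle$, where $\xi:=\sqrt2(1-2X)(1_{Z=1},1_{Z=2})$ has mean zero and identity covariance. All our lower bounds arise in this example.

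The complete design already fails here, by a parity learner of the kind used by Kearns and Ron (1999). Let $\hat\eta_\ell=(\pm1,0)$, where the sign is the product over the other folds of the signs of their sums of $\xi_1$. Then $|\hat W|$ converges in law to $L^{-1/2}$ times a sum of $L$ independent copies of $|G|$. The limiting coverage tends to zero as $L$ grows.

## 3. Gaussian Approximation Guarantees

We begin with a finite-sample guarantee for the ring.

**Theorem 1 (Finite-Sample Gaussian Approximation).** *Suppose Assumptions (1,2) hold and the design is the ring. Let $\Delta,\epsilon\ge0$ be numbers such that*
$$P\Big(\frac{\sqrt n}{L}\sum_{\ell}\frac{|b(\hat\eta_\ell)|}{\sigma(\hat\eta_\ell)}>\Delta\Big)\le\epsilon. \tag{1}$$
*Then, for arbitrary learners,*
$$\mathsf K(\hat W)\le C\,L\Big(\frac2\pi\Big)^{L}+C\,\frac{B^3L\log n}{\sqrt n}+\Delta+\epsilon. \tag{2}$$

In place of the summed nuisance errors, (2) has a term that depends only on $L$ and decays exponentially. If $L$ is of order $\log n$ and at least $1.11\log n$, the first two terms are $O(B^3\log^2n/\sqrt n)$. In Example 1 this is the whole error. The price is that each nuisance is trained on $n/L$ observations, which can increase both $\sigma(\hat\eta_\ell)$ and the drift.

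The next result shows that the base $2/\pi$ is exact.

**Theorem 2 (Exact Rate for the Ring).** *For the ring with $L\ge2$ folds,*
$$c\,L^{-3/2}(2/\pi)^L\le\mathcal E(\mathcal A)\le C\,L\,(2/\pi)^L .$$

One might hope that a more elaborate design, with many small folds, removes the error altogether. No design does.

**Theorem 3 (Lower Bound for Every Design).** *Every design with training fraction $\gamma$, on any number of folds, satisfies*
$$\mathcal E(\mathcal A)\ge2^{-18}e^{-33/\gamma}.$$

Together with Theorem 2 for $L=\lfloor1/\gamma\rfloor$, this gives the minimax rate
$$\inf\{\mathcal E(\mathcal A):\mathcal A\text{ has training fraction at least }\gamma\}=\exp(-\Theta(1/\gamma))\qquad(\gamma\to0).$$
Theorem 3 also explains the loss in sequential cross-fitting. If fewer than $\gamma L$ folds are left unevaluated, the remaining folds still form a design. The limit is then not Gaussian for some learner.

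Finally, we hold the training size fixed at $n/g$ and refit more often. Let $\mathcal E_{g,w}$ be the worst-case error of the sliding window of width $w$ on $L=gw$ folds. Here $\gamma=1/g$, and $w=1$ is the ring.

**Theorem 4 (Sliding Windows).**

*(a) For all $g\ge2$ and $w\ge1$, we have $\mathcal E_{g,w}\le Cg\exp(-g\,2^{-w-1})$.*

*(b) If $g\ge C$ and $w\ge C\log g$, then $\mathcal E_{g,w}\ge c/\sqrt{g\log g}$.*

*(c) As $g\to\infty$, both $\sup_w\mathcal E_{g,w}$ and $\liminf_{w\to\infty}\mathcal E_{g,w}$ equal*
$$(1+o(1))\,\frac12\sqrt{\frac{\pi}{g\log g}}.$$

There is thus a transition at $w\asymp\log g$. With at most $0.9\log_2g$ refits per window, the error is smaller than every power of $1/g$. With $C\log g$ refits, it already has its largest possible order. Frequent refitting lets a learner that uses the order of the folds steer $\hat W$ close to a lattice, although each fit sees only a fraction $1/g$ of the data.

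## 4. Conclusion

Once the drift is controlled, a cross-fit estimator can evaluate the whole sample and be nearly Gaussian for every learner. The ring achieves an exponentially small error, and no design improves on it by more than a constant factor in the exponent. We have not determined whether $2/\pi$ is the best base among all designs. Our upper bounds use bounded scores, and their absolute constants are not optimized.

# Supplement of A Short Note on Cyclic Cross-Fitting with Arbitrary Learners

## A. Proof

For a generic fold $\mathcal D$, put
$$T(\mathcal D,\eta):=\sqrt N\,\mathbb E_{\mathcal D}[\bar\varphi(V;\eta)],\qquad T_\ell:=T(\mathcal D_\ell,\hat\eta_\ell),\qquad W:=L^{-1/2}\sum_\ell T_\ell .$$
Throughout, $\chi(s):=\mathbb Ee^{isW}$ and $\tau:=s/\sqrt L$.

### A.1. Proof of Theorem 1

**Proposition A.1 (Gaussian Coupling (Zhai, 2018, Theorem 1.1)).** *Consider $N$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $\beta$. Their sum divided by $\sqrt N$ is within 2-Wasserstein distance $5\sqrt d\,\beta(1+\log N)/\sqrt N$ of the centered Gaussian with the same covariance.*

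Hence, for fixed $\eta,\eta'$, an extension of the probability space of $\mathcal D$ carries a centered Gaussian pair $(G,G')$ with unit variances such that
$$\mathbb E|T(\mathcal D,\eta)-G|\le\delta,\quad\mathbb E|T(\mathcal D,\eta')-G'|\le\delta,\qquad\delta:=\frac{10B(1+\log N)}{\sqrt N}. \tag{A.1}$$

**Proposition A.2 (Sharp Smoothing Inequality (Vaaler, 1985)).** *For every integrable $W$ with characteristic function $\chi$ and every $S>0$,*
$$\mathsf K(W)\le\frac{\sqrt{\pi/2}}{S}+2\int_0^S\frac{|\chi(s)-e^{-s^2/2}|}{s}\,ds .$$

To see this form, use Beurling's majorant $f\ge1_{(-\infty,0]}$. It satisfies $\int(f-1_{(-\infty,0]})=\pi$, and its Fourier transform is supported in $[-1,1]$. Away from zero, that transform is therefore bounded by $(1+\pi)/|u|$. Compare $\mathbb Ef(S(W-x))$ with $\mathbb Ef(S(G-x))\le\Phi(x)+\sqrt{\pi/2}/S$, and repeat for $-W$.

**Lemma A.1.** *For any design, under Assumptions (1,2) and (1),*
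$$|\mathsf K(\hat W)-\mathsf K(W)|\le CB^3L\log n/\sqrt n+\Delta+\epsilon .$$
*In particular, $W$ may replace $\hat W$ in Definition 3.*

*Proof of Lemma A.1.* We may assume that $B^3L\log n/\sqrt n$ is below a small constant. Note that $B\ge1$. Apply Hoeffding's inequality to each fold, conditionally on the others. With probability at least $1-4L/n^2$, for all $\ell$,
$$|T_\ell|\le2B\sqrt{\log n},\qquad|\mathbb E_{\mathcal D_\ell}[\bar\varphi(V;\hat\eta_\ell)^2]-1|\le B^2\sqrt{\log n/N}.$$
On this event, $r_\ell:=\sigma(\hat\eta_\ell)/\hat\sigma_\ell$ satisfies $|r_\ell-1|\le CB^2\sqrt{\log n/N}\le1$. Since
$$\hat W=L^{-1/2}\sum_\ell r_\ell\{T_\ell+\sqrt N\,b(\hat\eta_\ell)/\sigma(\hat\eta_\ell)\},$$
we have $|\hat W-W|\le CB^3L\log n/\sqrt n+2\Delta$ outside an event of probability $4L/n^2+\epsilon$. The claim follows from $\Phi'\le1/2$. □

**Lemma A.2.** *For $\tau>0$ and bounded $h$, let $\Gamma h(\eta):=\mathbb E[e^{i\tau T(\mathcal D,\eta)}h(\mathcal D)]$. Then*
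$$\operatorname{osc}(\Gamma h)\le\min\{2/\pi,\tau\}\operatorname{osc}(h)+2\tau\delta\|h\|, \tag{A.2}$$
$$\|\Gamma h\|\le(e^{-\tau^2/2}+\tau\delta)\|h\|+\operatorname{osc}(h). \tag{A.3}$$

*Proof of Lemma A.2.* Fix $\eta,\eta'$, take $(G,G')$ from (A.1), and let $\bar h(G,G'):=\mathbb E[h(\mathcal D)\mid G,G']$. The values of $\bar h$ lie in the closed convex hull of the range of $h$, which has diameter $\operatorname{osc}(h)$. Up to an error of at most $2\tau\delta\|h\|$, the difference $\Gamma h(\eta)-\Gamma h(\eta')$ equals
$$\mathbb E[(e^{i\tau G}-e^{i\tau G'})\bar h(G,G')]=\tfrac12\mathbb E\big[(e^{i\tau G}-e^{i\tau G'})\{\bar h(G,G')-\bar h(G',G)\}\big].$$
The identity holds because a centered Gaussian pair with equal variances is exchangeable. The modulus of the right side is at most $\mathbb E|\sin(aG)|\operatorname{osc}(h)$, where $a\le\tau$ is the standard deviation of $\tau(G-G')/2$. Now $\mathbb E|\sin(aG)|\le a$, and the Fourier series of $|\sin|$ gives
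$$\mathbb E|\sin(aG)|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{e^{-2k^2a^2}}{4k^2-1}\le\frac2\pi. \tag{A.4}$$
This proves (A.2). For (A.3), write $h=h(x_0)+\{h-h(x_0)\}$ for any fixed $x_0$ and use (A.1). □

We now cut the ring. For a value $z$ of the last fold, define
$$h^z_{L-1}(y):=e^{i\tau T(z,\hat\eta_L(y))},\qquad h^z_{\ell-1}:=(\Gamma h^z_\ell)\circ\hat\eta_\ell\quad(\ell=L-1,\dots,1).$$
All these functions are bounded by one, and $\chi(s)=\mathbb E\,h_0^{\mathcal D_L}(\mathcal D_L)$.

*Low frequencies, $0<\tau\le2$.* Let $\mathcal D_0$ be an independent extra fold and put $\chi^\circ(s):=\mathbb E\,h_0^{\mathcal D_L}(\mathcal D_0)$. Iterating (A.2) gives
$$|\chi(s)-\chi^\circ(s)|\le\sup_z\operatorname{osc}(h^z_0)\le2\tau(2/\pi)^{L-2}+C\tau\delta .$$
The function $\chi^\circ$ is the characteristic function of the statistic in which fold 1 is trained on $\mathcal D_0$. That statistic is sequential: by (A.1), the conditional characteristic function of each term given the earlier folds is within $\tau\delta$ of $e^{-\tau^2/2}$. Telescoping gives
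$$|\chi^\circ(s)-e^{-s^2/2}|\le\tau\delta\sum_{j=0}^{L-1}e^{-j\tau^2/2}.$$
Since $ds/s=d\tau/\tau$, this range contributes at most $C(2/\pi)^L+C\sqrt L\,\delta$ to the integral in Proposition A.2.

*High frequencies, $2\le\tau\le1/(4L\delta)$.* Put $\lambda:=4\tau\delta\le1/L$. Because $1/2+e^{-2}<2/\pi$, Lemma A.2 yields
$$\operatorname{osc}(\Gamma h)+\lambda\|\Gamma h\|\le(2/\pi+\lambda)\{\operatorname{osc}(h)+\lambda\|h\|\}.$$
After $k<L$ steps, the oscillation is therefore at most $C(2/\pi)^k$. By (A.3), the supremum norm $m_k$ after $k$ steps satisfies $m_{k+1}\le m_k/3+C(2/\pi)^k$. Hence $|\chi(s)|\le C(2/\pi)^L$. The same bound holds for $e^{-s^2/2}\le e^{-2L}$.

Apply Proposition A.2 with $S=\sqrt L\min\{1/(4L\delta),(\pi/2)^L\}$. The high frequencies contribute at most $CL(2/\pi)^L$, so
$$\mathsf K(W)\le CL(2/\pi)^L+C\sqrt L\,\delta .$$
Since $\sqrt L\,\delta\le CBL\log n/\sqrt n$, Lemma A.1 gives (2). □

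### A.2. Proof of Theorem 2

The upper bound follows from Theorem 1. All lower bounds use the next lemma, in which $G_\ell=(x_\ell,x'_\ell)$ are independent standard Gaussian vectors in $\mathbb R^2$.

**Lemma A.3.** *Let each $u_\ell$ be an almost everywhere continuous function of $(G_k)_{k\in A_\ell}$ with values in the unit circle. Let $W_\infty:=L^{-1/2}\sum_\ell\langle u_\ell,G_\ell\rangle$. Then $\mathcal E(\mathcal A)\ge\mathsf K(W_\infty)$.*

*Proof of Lemma A.3.* In Example 2, let $\hat\eta_\ell$ be $u_\ell$ evaluated at $(\sqrt N\,\mathbb E_{\mathcal D_k}[\xi])_{k\in A_\ell}$. The drift is zero and $B=\sqrt2$. By the central limit and continuous mapping theorems, $W$ converges in law to $W_\infty$. The distance $\mathsf K$ is lower semicontinuous under convergence in law. □

Set $\tau^2:=\frac12\log(2L)$, $u(x):=\operatorname{sgn}\sin(\tau x)$ and $u_\ell:=(u(x_{\ell-1}),0)$. Then
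$$e^{isW_\infty}=\prod_\ell\{\cos(\tau x_\ell)+i\,u(x_{\ell-1})\sin(\tau x_\ell)\}.$$
Expand the product, and let $I$ be the set of indices at which the second summand is chosen. The resulting term is odd in $x_\ell$ whenever exactly one of $\ell,\ell+1$ lies in $I$. Only the empty set and the full set survive the expectation, so
$$\mathbb Ee^{isW_\infty}-e^{-s^2/2}=(i\,\mathbb E|\sin(\tau G)|)^L .$$
By (A.4), $\mathbb E|\sin(\tau G)|\ge\frac2\pi(1-e^{-2\tau^2})=\frac2\pi(1-\frac1{2L})$. The difference thus has modulus at least $\frac12(2/\pi)^L$.

Separating the first fold writes $W_\infty$ as a sum of two centered Gaussian variables, each with variance at most one. Therefore $P(|W_\infty|>t)\le2e^{-t^2/8}$. Integrate by parts, split at $|t|=4\sqrt L$, and use $s\le L$:
$$\tfrac12(2/\pi)^L\le s\int|P(W_\infty\le t)-\Phi(t)|\,dt\le L\{8\sqrt L\,\mathsf K(W_\infty)+Ce^{-2L}\}.$$
This proves the lower bound for large $L$. For the finitely many remaining $L$, the characteristic functions differ, so $\mathsf K(W_\infty)>0$. □

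### A.3. Proof of Theorem 3

A learner may ignore folds, so we can assume $|A_\ell|=d:=\gamma L$ for all $\ell$. Let $Q_{\ell k}:=1\{k\in A_\ell\}/d$. This matrix is stochastic, with $\operatorname{tr}Q=0$ and $\sum_{\ell,k}Q_{\ell k}^2=1/\gamma$. For $k\ge1$ the entries of $Q^k$ are at most $1/d$, so $0\le\operatorname{tr}Q^k\le1/\gamma$. For $|\lambda|<1$ put
$$\Lambda(\lambda):=\sum_{k\ge1}\frac{\lambda^k\operatorname{tr}Q^k}{k},\qquad\text{so that}\quad\det(I-\lambda Q)=e^{-\Lambda(\lambda)}.$$

*Step 1: the design has many cycles.* Let $\mu_j$ be the eigenvalues of $Q$. We have $|1-v|\le\exp(-\operatorname{Re}v+|v|^2/2)$ for complex $v$. Also $\sum\mu_j=0$, and $\sum|\mu_j|^2\le1/\gamma$ by Schur's inequality. Hence $|\det(I-\zeta Q)|\le e^{|\zeta|^2/(2\gamma)}$ for all complex $\zeta$.

Let $m(r):=\max_{|\zeta|=r}|\det(I-\zeta Q)-1|$. Then $m(2)\le2e^{2/\gamma}$, and $m(1)\ge1$ because $1$ is an eigenvalue of $Q$. Hadamard's three-circle theorem gives $m(1)^9\le m(2^{-8})\,m(2)^8$. Since $\Lambda$ has nonnegative coefficients,
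$$e^{\Lambda(2^{-8})}-1\ge m(2^{-8})\ge2^{-8}e^{-16/\gamma}. \tag{A.5}$$

*Step 2: cycles raise the moment generating function.* For $x\in\mathbb R^L$, let $\bar x:=\sqrt d\,Qx$. In Lemma A.3 take $u_\ell:=(\tanh\bar x_\ell,\operatorname{sech}\bar x_\ell)$, and put $v(x):=L^{-1/2}(\tanh\bar x_\ell)_{\ell}$. Given $x$, the variable $W_\infty$ is Gaussian with mean $\langle v,x\rangle$ and variance $1-|v|^2$. For $\lambda\in(0,1)$ and $z=\lambda/\sqrt\gamma$, it follows that
$$M(\lambda):=\mathbb Ee^{zW_\infty-z^2/2}=(2\pi)^{-L/2}\int e^{-|x-zv(x)|^2/2}\,dx .$$
The Jacobian matrix of $zv$ is $\lambda HQ$, where $H:=\operatorname{diag}(\operatorname{sech}^2\bar x_\ell)$. So $zv$ is a contraction in the maximum norm, and $x\mapsto y:=x-zv(x)$ is a diffeomorphism. Changing variables gives
$$M(\lambda)=\mathbb E\exp\Big(\sum_{k\ge1}\frac{\lambda^k\operatorname{tr}(HQ)^k}{k}\Big),$$
where now $y$ is standard Gaussian and $H$ is evaluated at $x(y)$.

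Since $0\le H_{\ell\ell}\le1$, we have $M(1/2)\le e^{\Lambda(1/2)}\le2^{1/\gamma}$.

For a lower bound, note that $|\bar x_\ell-\bar y_\ell|\le1$, that $\bar y_\ell$ is standard Gaussian, and that $\operatorname{sech}^2t\ge e^{-2|t|}$. Thus $\mathbb E\log H_{\ell\ell}\ge-4$. Jensen's inequality, applied to each closed walk in the trace, gives $\mathbb E\operatorname{tr}(HQ)^k\ge e^{-4k}\operatorname{tr}Q^k$. A second application gives $M(\lambda)\ge e^{\Lambda(e^{-4}\lambda)}$. As $e^{-4}/4>2^{-8}$, (A.5) yields
$$M(1/4)-1\ge2^{-8}e^{-16/\gamma}.$$

*Step 3: passing to the distribution function.* Let $z=1/(4\sqrt\gamma)$. Then $\mathbb Ee^{2zW_\infty}=e^{1/(8\gamma)}M(1/2)\le e^{1/\gamma}$. By Markov's inequality,
$$\begin{aligned}M(1/4)-1&\le\mathbb Ee^{zW_\infty}-\mathbb Ee^{zG}=\int ze^{zt}\{P(W_\infty>t)-P(G>t)\}\,dt\\&\le\int ze^{zt}\min\{\mathsf K(W_\infty),e^{1/\gamma-2zt}\}\,dt=2\sqrt{e^{1/\gamma}\mathsf K(W_\infty)}.\end{aligned}$$
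Hence $\mathsf K(W_\infty)\ge2^{-18}e^{-33/\gamma}$. □

### A.4. Proof of Theorem 4

**Upper bounds.** Fix $g,w,B,S$. In this part, $o(1)$ refers to $N\to\infty$ and is uniform over laws, scores, learners and $0\le s\le S$.

Group the folds into $g$ consecutive blocks of $w$ folds. Let $X\sim P_X$ denote a generic block. Let $t_j(x,y)$ be the sum of the $T_\ell$ in block $j$ when that block equals $x$ and the preceding block equals $y$. For two block values $z,z'$, let $\nu_0$ be half the difference of the unit point masses at $z$ and $z'$. Define complex measures
$$\nu_j(dx):=P_X(dx)\int e^{i\tau t_j(x,y)}\nu_{j-1}(dy),\qquad1\le j<g .$$
Their total variation norms $\|\nu_j\|_1$ are at most one.

For fixed $y$, the sum $t_j(X,y)$ is sequential, so (A.1) gives $\mathbb Ee^{i\tau t_j(X,y)}=e^{-w\tau^2/2}+o(1)$. By induction, the total mass $\nu_j(1)$ is $o(1)$.

As in Section A.1, let $\chi^\circ$ be the characteristic function obtained when block 1 sees an independent copy of block $g$. Then $\chi^\circ(s)=e^{-s^2/2}+o(1)$. Moreover, $\chi(s)-\chi^\circ(s)$ is the expectation of $2\int e^{i\tau t_g(z,y)}\nu_{g-1}(dy)$ over independent $z,z'\sim P_X$. Therefore
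$$|\chi(s)-e^{-s^2/2}|\le2\sup_{z,z'}\|\nu_{g-1}\|_1+o(1). \tag{A.6}$$

Write $\nu_{j-1}=e^{i\alpha}|\nu_{j-1}|$. Put $\theta:=\alpha(y)-\alpha(y')$ and $R:=\tau\{t_j(X,y)-t_j(X,y')\}$, and let $\iint$ denote integration in $(y,y')$ against $|\nu_{j-1}|\otimes|\nu_{j-1}|$. The Cauchy–Schwarz inequality gives the first relation below, and the second follows from the definition of $\alpha$:
$$\|\nu_j\|_1^2\le\iint\mathbb E\cos(\theta+R),\qquad\iint\cos\theta=|\nu_{j-1}(1)|^2=o(1). \tag{A.7}$$

The variable $R$ is a sum of $w$ increments. By (A.1), each increment is conditionally within 1-Wasserstein distance $o(1)$ of $aG$ for some $a\le2\tau$. So if a Lipschitz function $q$ and a number $\lambda\in(0,1]$ satisfy $\mathbb Eq(x+aG)\ge\lambda q(x)$ for all $x$ and all $0\le a\le2\tau$, then
$$\mathbb Eq(\theta+R)\ge\lambda^wq(\theta)-o(1). \tag{A.8}$$
We use two choices of $q$.

First, $q=1-\cos$ allows $\lambda=1/2$, because $1-e^{-a^2/2}\cos x\ge\frac12(1-\cos x)$. By (A.7) and (A.8),
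$$\|\nu_j\|_1^2\le(1-\beta)\|\nu_{j-1}\|_1^2+o(1) \tag{A.9}$$
with $\beta=2^{-w}$.

Second, fix $\omega\in(1/2,3/5]$. Let $q$ be $2\pi$-periodic, with $q(x)=\max\{\cos(\omega(x-\pi)),0\}$ on $[0,2\pi]$. Since $q''\ge-\omega^2q$ as distributions, the heat equation allows $\lambda=e^{-2\omega^2\tau^2}$. As $q$ vanishes near $2\pi\mathbb Z$, the function $1-\cos$ is at least a positive multiple of $q$. Also $q\ge\frac15(\frac12-\cos)$, because $q\ge0.3$ wherever $\cos<1/2$. Hence (A.9) also holds with $\beta=c_\omega e^{-2\omega^2s^2/g}$, for some $c_\omega>0$ depending only on $\omega$.

Suppose (A.9) holds with a common $\beta$ for all $s\le S$, and put $\rho:=2e^{-(g-1)\beta/2}$. By (A.6), $|\chi(s)-e^{-s^2/2}|\le\rho+o(1)$. This difference is also at most $2\sqrt g\,s$, since each block sum has mean zero and variance $w$, which gives $\mathbb E|W|\le\sqrt g$. Proposition A.2 now yields
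$$\mathcal E_{g,w}\le\frac{\sqrt{\pi/2}}{S}+2\rho\Big(1+\log_+\frac{2\sqrt g\,S}{\rho}\Big).$$
Taking $\beta=2^{-w}$ and $S=1/\rho$ proves (a).

For (c), fix $\kappa\in(0,1)$. Take $S^2=(1-\kappa)g\log g/(2\omega^2)$ and $\beta=c_\omega g^{\kappa-1}$. As $g\to\infty$, the second term is negligible against the first, uniformly in $w$. Letting $\kappa\downarrow0$ and $\omega\downarrow1/2$ proves the upper bound in (c).

**Lower bounds.** We construct learners that place $sW_\infty$ near $2\pi\mathbb Z$.

**Lemma A.4.** *Let $\kappa\in(0,1)$ and $s\ge4\pi/\kappa$. If $P(\operatorname{dist}(sW_\infty,2\pi\mathbb Z)>\kappa)\le p$, then*
$$\mathsf K(W_\infty)\ge s^{-1}\{(\pi-\kappa)\Phi'(\kappa)-2\pi p/\kappa\}.$$

*Proof of Lemma A.4.* At least $\kappa s/(4\pi)$ of the intervals $s^{-1}(2\pi k+\kappa,\,2\pi(k+1)-\kappa)$ lie in $[0,\kappa]$. One of them has probability at most $4\pi p/(\kappa s)$ under the law of $W_\infty$. Its Gaussian probability is at least $2(\pi-\kappa)\Phi'(\kappa)/s$. These two probabilities differ by at most $2\mathsf K(W_\infty)$. □

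Fix an integer $r\ge1$ with $r<w$. Divide each block in the same way into $r+1$ segments whose lengths differ by at most one. There are $J=g(r+1)$ segments, and any $r+1$ consecutive segments contain exactly $w$ folds.

For each segment $j$, we will give a rule that takes an initial state $\theta\in\mathbb R/2\pi\mathbb Z$ and chooses each $u_\ell$ from $\theta$ and the earlier folds of the segment. The rule also returns a final state $F_j(\theta)$, depending only on $\theta$ and that segment, such that
$$\theta+\tau\sum_{\ell\in\text{segment }j}\langle u_\ell,G_\ell\rangle\equiv F_j(\theta)+e_j\pmod{2\pi}$$
with a small error $e_j$. We run segment $j$ from the state $\theta_j:=F_{j-1}\circ\dots\circ F_{j-r}(0)$. Each $u_\ell$ then depends only on the preceding $w$ folds, as required. Summing around the cycle gives
$$sW_\infty\equiv\sum_{j=1}^J\{F_j(\theta_j)-\theta_{j+1}\}+\sum_{j=1}^Je_j\pmod{2\pi}. \tag{A.10}$$
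The states $F_j(\theta_j)$ and $\theta_{j+1}$ are the images of $F_{j-r}(0)$ and of $0$ under the same $r$ maps. These maps are independent of each other and of $F_{j-r}$. It therefore suffices to make the maps forget their starting point.

*Proof of (b).* Take $r=1$ and $s^2=54g\log g$. In state $\theta$, choose $u_\ell=(\cos\theta,\sin\theta)$ and move to $\theta+\tau\langle u_\ell,G_\ell\rangle$. Then $e_j=0$.

In one step, the half-difference $y$ of two states becomes $y+\tau G\sin y$ in law. For $\sin y\ne0$, write $\sin(y+\tau G\sin y)=(1+U)\sin y$. Then $|U|\le\tau|G|$, and
$$U=\tau G\cos y-\tfrac12\tau^2G^2\sin^2y+O(\tau^3|G|^3)$$
uniformly in $y$. Since $|1+U|^{1/2}\le1+U/2-U^2/8+C|U|^3$, we obtain
$$\mathbb E|1+U|^{1/2}\le1-\tau^2/8+C\tau^3\le e^{-\tau^2/9}$$
whenever $\tau$ is below an absolute constant. This holds for $w\ge C\log g$, since $\tau^2=54\log g/w$.

Let $q(x):=|\sin(x/2)|^{1/2}$. A segment has at least $w/3$ folds, so
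$$\mathbb Eq(F_j(\theta_j)-\theta_{j+1})\le e^{-w\tau^2/27}=g^{-2}.$$
The function $q$ is subadditive, so (A.10) gives $\mathbb Eq(sW_\infty)\le2/g$. Markov's inequality, Lemma A.4 with $\kappa=1/2$, and Lemma A.3 prove (b).

*Proof of the lower bound in (c).* Take $s^2=2(1+2/r)g\log g$. Within a segment of $m$ folds, let $R_k$ be $\tau$ times the sum of its first $k$ variables $x_\ell$. Represent the initial state by $\theta\in[0,2\pi)$. Choose $u_\ell=(-1,0)$ until the first $k\ge0$ with $\theta-2R_k\notin(0,2\pi)$, and choose $u_\ell=(1,0)$ afterwards. These choices are almost everywhere continuous functions of the data.

If such a $k\le m$ exists, set $F_j(\theta):=R_m$. In that case $|e_j|\le2\tau\max_\ell|x_\ell|$. Otherwise set $F_j(\theta):=\theta-R_m$ and $e_j:=0$.

Fix $g$ so large that $t_0:=s^2/J\ge1$, and let $w\to\infty$. Then $\sum_j|e_j|\to0$ in probability and $m\tau^2\to t_0$. The event $F_j(\theta)\ne R_m$ requires the walk $R_k$ to stay in a fixed interval of length $\pi$. Embed the walk in a Brownian motion and use the sine expansion of its exit probability. Uniformly in $\theta$, the event has probability at most
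$$\frac4\pi\sum_{k\text{ odd}}\frac{e^{-k^2t_0/2}}{k}+o(1)\le2e^{-t_0/2}$$
for large $w$. Each map thus fails to merge two given states with probability at most $4e^{-t_0/2}$. By independence and a union bound,
$$P\big(F_j(\theta_j)\ne\theta_{j+1}\text{ for some }j\big)\le J\,(4e^{-t_0/2})^r=(r+1)\,4^r\,g^{-1/(r+1)} .$$
The right side tends to zero as $g\to\infty$. By (A.10) and Lemmas A.3 and A.4, for every fixed $\kappa$ and $r$,
$$\liminf_{w\to\infty}\mathcal E_{g,w}\ge\frac{(\pi-\kappa)\Phi'(\kappa)-o(1)}{\sqrt{2(1+2/r)\,g\log g}}\qquad(g\to\infty).$$
Letting $\kappa\downarrow0$ and $r\to\infty$ gives the constant $\sqrt\pi/2$. □
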